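# Exact minimax additive regression for repeated measures with covariate feedback and an unknown smooth likelihood

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Smoothers for repeated measures exploit within-subject correlation by assuming that each error has mean zero given the covariates at all visits. We show that, for integrated squared error, efficiency does not require this assumption. One estimator of an additive component is constructed from the cross-sectional additive model alone. Over that model, with a given continuous covariate density and bounds on the error variances, it attains the exact asymptotic minimax risk on Sobolev balls. It also attains the exact local minimax risk of an oracle who knows the joint law of the data up to finitely many functions of the target covariate, provided that this law is regular and has as many derivatives as the component. The likelihood is neither specified nor estimated, and its score need not be identified. For normal errors and a smooth covariate density, the generalized least squares bound is therefore attained under smooth feedback of any size. We also find the exact risk when the feedback is as rough as the component. Throughout, the numbers of visits and covariates are fixed, smoothness is of integer order, and the covariates have a joint density bounded away from zero and infinity.

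*Some key words:* Adaptive estimation; Additive model; Pepe–Anderson condition; Pinsker constant; Repeated measure; Working independence.

## 1. INTRODUCTION

This paper asks how much must be assumed about repeated measures in order to estimate an additive component efficiently. We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)$. At visit $j=1,\dots,J$ the response is $Y_j$, the covariates are $X_j=(X_{1j},\dots,X_{Dj})\in[0,1]^D$, and

$$
Y_j=m(X_{1j})+\sum_{d=2}^D m_d(X_{dj})+\epsilon_j,\qquad E(\epsilon_j\mid X_j)=0. \tag{1}
$$

The target is $m$, which carries the intercept, so that $\int m_d=0$ for $d\ge2$. Write $U_j=X_{1j}$ and let $p_j$ be its density.

Two variance functions dominate the literature. If the error covariance matrix is $\Sigma=(\sigma_{jk})$, with inverse $(\sigma^{jk})$, they are

$$
v_{\rm ind}(u)=\Big\{\sum_j p_j(u)/\sigma_{jj}\Big\}^{-1},\qquad 
v_{\rm gls}(u)=\Big\{\sum_j \sigma^{jj}p_j(u)\Big\}^{-1}. \tag{2}
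$$

The first belongs to working independence (Lin & Carroll, 2000). The second can be far smaller. It was attained by Wang (2003) for $D=1$ and by Carroll et al. (2009) for additive models; related spline methods are given by Ma (2012) and Cheng et al. (2014).

The gain is derived under the exogeneity condition $E(\epsilon_j\mid X)=0$, which is stronger than (1). It fails if a covariate predicts the error at another visit, or if an error influences a later covariate. We refer to both as feedback. The generalized least squares estimating equation at $u$ then has mean $\sum_{j,k}\sigma^{jk}p_j(u)E(\epsilon_k\mid U_j=u)$, which need not vanish. Pepe & Anderson (1994) advised using working independence unless exogeneity can be verified, and Lai & Small (2007) used only the moment conditions that remain valid. For a finite-dimensional parameter the conflict cannot be removed: full efficiency under a restriction is paid for when the restriction is slightly wrong (Bickel, 1984; Armstrong et al., 2025).

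We show that the conflict disappears when a function is estimated under integrated squared error. A single estimator has the following properties.

(i) It is exactly minimax when only (1) and boundedness conditions are imposed. The constant is determined by $v_{\rm ind}$.

(ii) In every regular and sufficiently smooth submodel indexed by finitely many functions of the target covariate, it is exactly locally minimax. The competing estimators may use the likelihood, including the other components, the error law and the feedback mechanism.

(iii) For normal errors and a smooth covariate density, its constant is determined by $v_{\rm gls}$, uniformly over compact classes of smooth feedback. For feedback as rough as $m$, it attains an explicit minimax constant that runs between those for $v_{\rm gls}$ and $v_{\rm ind}$.

The reason is a separation of scales. Take any smooth function of a subject's record. Its regression on $U_j$ has the form $\Gamma\{u,m(u)\}$, with $\Gamma$ unknown but smooth. At the frequencies that determine the risk, this curve is locally a multiple of $m$, and the bias caused by smooth feedback is negligible. Each such function therefore supplies another noisy measurement of the same Fourier coefficients of $m$, with an unknown gain. The number of these coefficients diverges, so the best combination can be learned at no first-order cost.

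Exact constants originate with Pinsker (1980). They are known for regression with errors of given variance (Golubev & Nussbaum, 1990), for a known likelihood (Golubev, 1991; Efromovich, 1996), and for additive models with independent errors (Horowitz et al., 2006; see also Jirak et al., 2026). Matsuda (2024) gave an adaptive version for vector signals in Gaussian white noise. Closest to (ii) are Linton & Xiao (2007) and Young et al. (2026), who adapt to the error distribution for independent data through a consistent estimator of its score; the latter also use a wider window to control the resulting bias. In (ii) the family need not be a location family, no orthogonality condition as in Bickel (1982) is needed, and a consistent estimator of the score need not exist. To our knowledge (ii) is new even for $J=D=1$.

Several tools are borrowed. These are frequency blocks (Efromovich & Pinsker, 1984), linear aggregation (Nemirovski, 2000), polynomial boundary correction (Eubank & Speckman, 1990), and an elementary form of the linearization of Bony (1981).

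## 2. ESTIMATOR

### 2.1. Notation and definitions

The norm and inner product of $L^2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $H^s$ is the Sobolev space of integer order $s\ge1$. Put $\ell=\lceil\log n\rceil$.

A *bin* is a dyadic interval $\Delta\subset[0,1]$ of length $1/B\ge1/\ell$. Its Fourier basis is $\phi_k(u)=B^{1/2}\exp(\mathrm i\omega_ku)1_\Delta(u)$, where $\omega_k=2\pi Bk$ and $k\in\mathbb Z$. A finite signed measure $Z$ on $[0,1]$ has coefficients $Z_k=\int\bar\phi_k\,dZ$, and a function is identified with the measure of which it is the density. The *bands* are $\{0\}$ and the sets

$$
\{k:(1+1/\ell)^{t-1}\le|k|<(1+1/\ell)^t\}\qquad(t=1,\dots,2\ell^2).
$$

They cover all $|k|\le n$. The *piece* of $Z$ for a bin $\Delta$ and a band $F$ is the real function $\sum_{k\in F}Z_k\phi_k$.

Let $\psi_1,\psi_2,\dots$ be an enumeration of the monomials in the coordinates of $x$ and in $\tanh y_1,\dots,\tanh y_J$.

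### 2.2. Cross-sectional fits

Let $\mathcal G$ be the space of additive functions on $[0,1]^D$ whose components are constant on each of $M=\lceil n^{2/3}\rceil$ equal cells. Let $\Phi$ be a vector of functions forming an orthonormal basis of $\mathcal G$ for Lebesgue measure.

The *cross-sectional fit* at visit $j$ from a group of subjects is the first component, normalized as in (1), of the least squares regression of $Y_j$ on $\Phi(X_j)$. It is set to zero if the sample mean of $\Phi(X_j)\Phi(X_j)^{\rm T}$ has an eigenvalue below $1/n$. These fits are very noisy, but they need no exogeneity.

### 2.3. Implementation

*Step 1.* Set aside three groups of $\lceil n/\ell\rceil$ subjects and compute their cross-sectional fits $\check m_1,\check m_2,\check m_3$ at the first visit. The last two are used only in § 3.2.

*Step 2.* From the remaining $n_1$ subjects compute the cross-sectional fits $\tilde m_1,\dots,\tilde m_J$ and the measures

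$$
n_1^{-1}\sum_i\psi_l(X^i,Y^i)\,\delta_{U_j^i}\qquad(j=1,\dots,J;\ l=1,\dots,\ell),
$$

where $\delta_u$ is the unit mass at $u$.

*Step 3.* Let $\mathcal V$ be the linear span of all pieces of the fits and measures in Step 2, and of all pieces of $1,u,\dots,u^\ell$. The estimator $\hat m$ is the orthogonal projection of $\check m_1$ onto $\mathcal V$.

Step 3 is a least squares problem with $O(\ell^4)$ regressors. No bandwidth, smoothness index or working covariance is chosen.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. Main results

The formal assumptions are in Appendix A.1. Assumption 1 consists of (1), two-sided bounds on the density of $X$, a bound on $E(\epsilon_j^2\mid X)$, and an $H^1$ bound on the components, all with one constant $C_0$. For a variance function $v$, Pinsker's risk is

$$
R_n(v)=\{(2s+1)L^2\}^{1/(2s+1)}\left\{\frac{s\int_0^1v(u)\,du}{\pi(s+1)n}\right\}^{2s/(2s+1)}.
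$$

The results hold for every integer $s\ge1$ and every $L>0$, with the same estimator.

**THEOREM 1** (Validity under arbitrary feedback). *Under Assumption 1, for all large $n$,*

$$
E\|\hat m-m\|^2\le E\min_{g\in\mathcal V}\|g-m\|^2+C\ell^5/n, \tag{3}
$$

*where $C$ depends only on $C_0,J,D$. The risk is $O(n^{-2s/(2s+1)})$ uniformly over the laws that satisfy Assumption 1 and $\|m^{(s)}\|\le L$.*

**THEOREM 2** (Exact risk in the marginal model). *Fix a continuous positive density $p$, positive numbers $\sigma_{jj}$ and a sufficiently large $C_0$. Let $\mathcal M$ be the set of laws that satisfy Assumption 1, have covariate density $p$, and obey $E(\epsilon_j^2\mid X_j)\le\sigma_{jj}$ and $\|m^{(s)}\|\le L$. Then*

$$
\inf_{\bar m}\sup_{\mathcal M}E\|\bar m-m\|^2\ \sim\ \sup_{\mathcal M}E\|\hat m-m\|^2\ \sim\ R_n(v_{\rm ind}).
$$

Here and below the infimum is over all estimators, and $\sim$ means that the ratio tends to one.

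We now introduce the oracle. Let $\eta:[0,1]\to\mathbb R^q$ have first coordinate $\eta_1=m$; any further coordinates are nuisance functions. Suppose that the law $P_\eta$ of $(X,Y)$ has density

$$
f\{x,y;\theta_\eta(x)\},\qquad \theta_\eta(x)=\Big\{\int_0^1A(x,t)\eta(t)\,dt,\ \eta(u_1),\dots,\eta(u_J)\Big\}. \tag{4}
$$

Write $\theta=(\theta_0,\theta_1,\dots,\theta_J)$ for these blocks. The block $\theta_0$, which may be absent, accommodates centring terms. The law of $X$ may depend on $\eta$. The oracle knows $q$, $f$ and the matrix kernel $A$, whereas $\hat m$ uses none of them.

Fix $\eta^0\in H^s$, let $S_j$ be the score for $\theta_j$, and define, under $P_{\eta^0}$,

$$
I(u)=\sum_{j=1}^Jp_j(u)E(S_jS_j^{\rm T}\mid U_j=u).
$$

With $e=(1,0,\dots,0)^{\rm T}\in\mathbb R^q$, put

$$
\gamma(I,w)=\min\{a^{\rm T}I^{-1}a:|a-e|\le w^s\},\qquad 
v(u)=\frac{\int_0^1\gamma\{I(u),w\}\,dw}{\int_0^1(1-w^s)^2\,dw}. \tag{5}
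$$

For $q=1$ this is $v=1/I$. The local parameter set is

$$
\mathcal N_n=\{\eta:\|\eta-\eta^0\|_\infty\le1/\ell,\ \|(\eta-\eta^0)^{(s)}\|\le L\}.
$$

Assumption 2 requires continuous differentiability in quadratic mean and a nonsingular $I(u)$. Assumption 3 requires that $A$ and the moments of $\tanh y$ under $f$ have $s$ continuous derivatives in the target covariates and in $\theta$.

**THEOREM 3** (Adaptation to an unknown likelihood).

(a) *Under Assumption 2,*

$$
\liminf_{n\to\infty}R_n(v)^{-1}\inf_{\bar m}\sup_{\eta\in\mathcal N_n}E_\eta\|\bar m-\eta_1\|^2\ge1.
$$

(b) *Under Assumptions 2 and 3, let $\eta^n\to\eta^0$ uniformly, with $\limsup\|(\eta^n-\eta^0)^{(s)}\|\le L$. Suppose that the laws $P_{\eta^n}$ satisfy Assumption 1 with $m=\eta^n_1$ and a common $C_0$. Then*

$$
\limsup_{n\to\infty}R_n(v)^{-1}E_{\eta^n}\|\hat m-\eta^n_1\|^2\le1.
$$

*This remains true if the $n$th law is formed with some $f_n$ in place of $f$, provided that each moment in Assumption 3, with the derivatives listed there, converges locally uniformly to that of $f$.*

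Thus, under Assumptions 2 and 3, if the laws indexed by $\mathcal N_n$ satisfy Assumption 1, the maximal risk of $\hat m$ and the oracle's minimax risk are both asymptotic to $R_n(v)$.

*Remark 1.* In general,

$$
1/I_{11}(u)\le v(u)\le\{I(u)^{-1}\}_{11}, \tag{6}
$$

and both inequalities are strict unless $e$ is an eigenvector of $I(u)$. Nuisance functions as rough as $m$ thus cost something, but less than the parametric efficient information would suggest.

*Remark 2.* Any $O(\ell^4)$ further estimators computed from the $n_1$ subjects may be added to $\mathcal V$ without affecting the results. By (3), the risk of $\hat m$ then exceeds that of the best of them by at most $C\ell^5/n$. This applies to the estimator of Carroll et al. (2009) on a grid of bandwidths, which needs less smoothness of the covariate density than Assumption 3.

*Remark 3.* The theorems concern integrated loss and are asymptotic. They make no claim about pointwise efficiency. The logarithmic factors have not been optimized, and the remainder in (3) is not small at moderate sample sizes.

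### 3.2. Confidence sets

The gain can also be reflected in a confidence set whose coverage rests only on the marginal model. We use loss estimation, as in Robins & van der Vaart (2006). Fix an integer $s_0\ge1$. Let $\Pi$ project onto the piecewise polynomials of degree less than $s_0$ on $\lceil n^{2/(4s_0+1)}\rceil$ equal cells, and put

$$
\hat T=\langle\Pi\check m_2-\hat m,\Pi\check m_3-\hat m\rangle,\qquad \rho_n=n^{-2s_0/(4s_0+1)},\qquad \hat\rho=\hat T_+^{1/2}+\ell\rho_n .
$$

**THEOREM 4** (Honest confidence ball). *Uniformly over the laws that satisfy Assumption 1 and a fixed bound on $\|m^{(s_0)}\|$,*

$$
{\rm pr}(\|\hat m-m\|\le\hat\rho)\to1,\qquad (E\hat\rho^2)^{1/2}\le(E\|\hat m-m\|^2)^{1/2}+O(\ell\rho_n).
$$

*If $s_0\le s<2s_0$, the upper bounds of Theorems 2 and 3 therefore hold for $E\hat\rho^2$ as well.*

## 4. EXAMPLES

### 4.1. Normal errors with feedback

Let $\xi\sim N(0,\Sigma)$ be independent of $X$, with $\Sigma$ positive definite, and let

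$$
Y_k=m(U_k)+\sum_{d\ge2}m_d(X_{dk})+b_k(X)+\kappa\sum_{j\ne k}\big[r_{jk}(U_j)-E\{r_{jk}(U_j)\mid X_k\}\big]+\xi_k, \tag{7}
$$

where $E\{b_k(X)\mid X_k\}=0$. Then (1) holds. The function $b$ describes smooth feedback of arbitrary form, and the $r_{jk}$ describe feedback that may be as rough as $m$.

For $\kappa>0$, let $\eta$ collect $m$ and the $r_{jk}$. For a vector $c$ with corresponding entries $c_1$ and $c_{jk}$, let $c^{(j)}\in\mathbb R^J$ have $j$th entry $c_1$ and $k$th entry $\kappa c_{jk}$ for $k\ne j$. Define $I_\kappa$ by

$$
c^{\rm T}I_\kappa(u)c=\sum_jp_j(u)\,c^{(j){\rm T}}\Sigma^{-1}c^{(j)}, \tag{8}
$$

and define $v_\kappa$ from $I_\kappa$ by (5). For $\kappa=0$, take $\eta=m$ and $v_0=v_{\rm gls}$.

**THEOREM 5** (The exact price of feedback). *Fix $\kappa\ge0$, a positive covariate density in $C^s([0,1]^{DJ})$, and $m_2,\dots,m_D\in H^1$. In (7), let $b$ range over a nonempty compact subset of $C^s$, and let $\|\eta\|\le L$ and $\|\eta^{(s)}\|\le L$. The minimax risk over this class and the maximal risk of $\hat m$ are both asymptotic to $R_n(v_\kappa)$.*

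*The function $v_\kappa$ is nondecreasing in $\kappa$, with limits $v_{\rm gls}$ as $\kappa\to0$ and $v_{\rm ind}$ as $\kappa\to\infty$. If $\Sigma$ is not diagonal, then $v_{\rm gls}<v_\kappa<v_{\rm ind}$ for every $\kappa>0$.*

A closed Hölder ball of any radius and any order greater than $s$ is compact in $C^s$. Feedback in such a ball is therefore free to first order, however large it is. The strict inequality shows that boundedness in $H^s$ cannot replace compactness.

For two visits with correlation $0.9$ and $s=2$, the ratio $R_n(v_{\rm gls})/R_n(v_{\rm ind})$ is $0.19^{4/5}\approx0.26$. When $\kappa=0$, the whole of this reduction is obtained without exogeneity.

### 4.2. Other likelihoods

Let the covariate density be positive and in $C^s$. Suppose that $\epsilon$ is independent of $X$, with mean zero, covariance $\Sigma$ and a finite Fisher information matrix $F$ for location. Assumptions 2 and 3 then hold, and $v=(\sum_jF_{jj}p_j)^{-1}$. Since $F\ge\Sigma^{-1}$, this is at most $v_{\rm gls}$.

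Next let $J=D=1$, let $U$ be uniform, and let $Y$ given $U$ be $N[m(U),\exp\{2am(U)\}]$. Around $m=0$ we have $v=1/(1+2a^2)$, and $\hat m$ attains the corresponding risk for every $a$. At $m=0$ all these families coincide, so the score there, $y+a(y^2-1)$, cannot be estimated consistently. The estimator uses the information in the variance function without being told that a variance function exists.

## APPENDIX

### A.1. Assumptions

*Assumption 1.* Model (1) holds. The density of $X$ lies between $1/C_0$ and $C_0$ on $[0,1]^{DJ}$, and $E(\epsilon_j^2\mid X)\le C_0$. Each $g\in\{m,m_2,\dots,m_D\}$ belongs to $H^1$, with $\|g\|+\|g'\|\le C_0$.

*Assumption 2.* The kernel $A$ is continuous. For some $r_0>0$ and some $\sigma$-finite measure $\mu$ on $\mathbb R^J$, the function $f(x,\cdot\,;\theta)\ge0$ is defined on

$$
\mathcal T=\{(x,\theta):x\in[0,1]^{DJ},\ |\theta-\theta_{\eta^0}(x)|<r_0\},
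$$

and (4) is a probability density for $dx\,\mu(dy)$ whenever $\eta$ is continuous and uniformly close enough to $\eta^0$. The map $(x,\theta)\mapsto f^{1/2}(x,\cdot\,;\theta)\in L^2(\mu)$ is continuous on $\mathcal T$ and has a Fréchet derivative in $\theta$ that is continuous on $\mathcal T$. The blocks of this derivative are written $S_jf^{1/2}/2$. The matrix $I(u)$ is positive definite for all $u\in[0,1]$.

*Assumption 3.* For each monomial $\psi$ in $\tanh y_1,\dots,\tanh y_J$, the moment $\int\psi(y)f(x,y;\theta)\,\mu(dy)$ has partial derivatives in $(u_1,\dots,u_J,\theta)$ up to order $s$, continuous on $\mathcal T$. The kernel $A$ has partial derivatives in $(u_1,\dots,u_J)$ up to order $s$, continuous in $(x,t)$.

Under Assumption 2, $I$ is continuous. Its counterpart $I_\eta$ under $P_\eta$ converges uniformly to $I$ as $\|\eta-\eta^0\|_\infty\to0$.

In the proofs, $B$ and small numbers $\alpha,\delta>0$ are fixed while $n\to\infty$. Constants $C$ do not depend on them, but $O$ and $o$ terms may.

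### A.2. The cross-sectional fits

Fix a visit $j$ and put $Q=E\{\Phi(X_j)\Phi(X_j)^{\rm T}\}$. Regard $g\in L^2[0,1]$ as a function of the first coordinate of $[0,1]^D$, and define $g^*=\Phi^{\rm T}Q^{-1}\int g\Phi$.

**LEMMA 1.** *Let $\tilde m$ be the cross-sectional fit at visit $j$ from $N$ subjects, where $n/\ell\le N\le n$. Uniformly in $g$ and in the laws satisfying Assumption 1,*

$$
E\Big|\langle g,\tilde m-m\rangle-N^{-1}\sum_ig^*(X^i_j)\epsilon^i_j\Big|^2=o(N^{-1})\|g\|^2, \tag{A1}
$$

$$
E|\langle g,\tilde m-m\rangle|^2\le C\|g\|^2/N. \tag{A2}
$$

*Proof.* We have $|\Phi|^2\le DM$, and the eigenvalues of $Q$ lie in $[1/C_0,C_0]$. Let $\hat Q$ be the sample version of $Q$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It shows that the average of $N$ independent positive semidefinite $d\times d$ matrices, each with identity mean and norm at most $R$, differs from the identity by more than $t\le1$ with probability at most $2d\exp\{-Nt^2/(3R)\}$. Hence the event $\mathcal E=\{|\hat Q-Q|\le1/\ell\}$ fails with probability smaller than every power of $1/n$.

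Let $r$ be the regression function minus its Lebesgue projection onto $\mathcal G$. It is bounded, and $\int r^2\le CM^{-2}=o(1/n)$. With $\beta=\int g\Phi$, so that $|\beta|\le\|g\|$,

$$
\langle g,\tilde m-m\rangle=\beta^{\rm T}\hat Q^{-1}N^{-1}\sum_i\Phi(X_j^i)\{\epsilon^i_j+r(X_j^i)\}-\int gr
$$

unless the fit is set to zero.

Condition on the covariates at visit $j$ only. The $\epsilon_j^i$ are then independent, with mean zero and bounded variance. On $\mathcal E$, the conditional second moment in (A1) is at most

$$
C\|g\|^2\Big\{\ell^{-2}N^{-1}+N^{-1}\sum_ir(X^i_j)^2+\int r^2\Big\}.
$$

Off $\mathcal E$ it is at most $\|g\|^2$ times a fixed power of $n$, by the eigenvalue threshold. This proves (A1). Since $E\{g^*(X_j)^2\}\le C\|g\|^2$, (A2) follows. $\square$

The lemma extends to complex $g$ by taking real and imaginary parts.

### A.3. Preliminaries and proof of Theorem 1

Partition $[0,1]$ into $B$ bins. Sums over $k$ will include summation over these bins, and a subscript $\Delta$ denotes evaluation at the midpoint of a bin. Let $h$ be a constant multiple of $n^{-1/(2s+1)}$.

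For $g\in H^s(\Delta)$, solving a triangular system gives a polynomial $g^\circ$ of degree at most $s$ such that $g-g^\circ$ and its first $s-1$ derivatives agree at the two ends of $\Delta$. Integration by parts yields

$$
g_k=g^\circ_k+(\mathrm i\omega_k)^{-s}(g^{(s)})_k\qquad(k\ne0). \tag{A3}
$$

From now on $m_k$ denotes a Fourier coefficient of $m$. As $m$ has bounded variation, the indices beyond the last band contribute $O(1/n)$ to $\sum_k|m_k|^2$. We ignore them in the upper bounds.

Let $w_k$ be the minimum of $h|\omega_{k'}|$ over the band containing $k$. Then $h|\omega_k|/(1+1/\ell)\le w_k\le h|\omega_k|$. For bounded piecewise continuous functions $g_\Delta$ that vanish beyond $1$,

$$
h\sum_kg_\Delta(w_k)\to\frac1{\pi B}\sum_\Delta\int_0^1g_\Delta(w)\,dw. \tag{A4}
$$

Let $K$ be a bounded matrix kernel and let the vectors $c_k$ be bounded. The functions $\bar\phi_k(u)\phi_k(t)$ are orthonormal on the square. By the Bessel and Cauchy–Schwarz inequalities, a sum over $O(1/h)$ indices therefore satisfies

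$$
\sum_k\Big|\iint c_k^{\rm T}K(u,t)c_k\,\bar\phi_k(u)\phi_k(t)\,du\,dt\Big|=O(h^{-1/2}). \tag{A5}
$$

The same is true for any other orthonormal system.

We next solve (5). For $0<w<1$, the quantity $\lambda|(I+\lambda)^{-1}e|$ increases from $0$ to $1$ with $\lambda$. Choose $\lambda$ to make it equal to $w^s$, and put $c(I,w)=(I+\lambda)^{-1}e$. Then $a=Ic$ satisfies $e-a=\lambda I^{-1}a$, which is the Lagrange condition for the strictly convex problem (5). Hence

$$
|e-Ic|=\lambda|c|=w^s,\qquad \gamma=c^{\rm T}Ic,\qquad e^{\rm T}c=\gamma+\lambda|c|^2=\gamma+w^{2s}/\lambda. \tag{A6}
$$

Set $c=0$ for $w\ge1$. The vector $c$ is continuous in $(I,w)$ and is bounded by $|I^{-1}|$. With $V=\pi^{-1}\int_0^1\!\int_0^1\gamma\{I(u),w\}\,dw\,du$, direct minimization gives

$$
R_n(v)=\min_{h>0}\{L^2h^{2s}+V/(nh)\}. \tag{A7}
$$

For (6), note that $a=(1-w^s)e$ is feasible. Every feasible $a$ has $a_1\ge1-w^s$ and $a^{\rm T}I^{-1}a\ge a_1^2/I_{11}$. Equality on either side of (6) forces the minimizer to be $(1-w^s)e$, and the Lagrange condition then makes $e$ an eigenvector of $I$.

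*Proof of Theorem 1.* If $P$ is the projection onto $\mathcal V$, then

$$
\|\hat m-m\|^2=\|Pm-m\|^2+\|P(\check m_1-m)\|^2.
$$

The space $\mathcal V$ is independent of $\check m_1$. Applying (A2) to an orthonormal basis of $\mathcal V$ gives (3).

For the rate take $B=1$. The function with coefficients $(\tilde m_1)_k$ for $w_k\le1$ and $m_k^\circ$ on the other bands belongs to $\mathcal V$. By (A2) and (A3), its risk is at most $C/(nh)+L^2h^{2s}$. $\square$

### A.4. Proof of Theorem 3(b)

By (3) it suffices to exhibit a good element $\bar m$ of $\mathcal V$. Its coefficients may depend on the true law. Let $h$ attain the minimum in (A7).

*Approximation of the scores.* Evaluate $f$ and $S_j$ at $\theta_{\eta^0}(x)$. For each $j$ there is an $\mathbb R^q$-valued function $\Psi_j$, whose coordinates are finite linear combinations of the $\psi_l$, such that

$$
\sup_x\int|\Psi_j-S_j|^2f\,d\mu\le\delta^2. \tag{A8}
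$$

Indeed, polynomials in $\tanh y$ are dense in $L^2$ of any finite measure. At each $x$ one of them approximates $S_j$ to within $\delta/2$, and by Assumption 2 it does so on a neighbourhood of $x$. Cover the cube by finitely many such neighbourhoods and combine the approximations with a continuous partition of unity. Approximating the partition functions uniformly by polynomials gives (A8).

Take $B$ so large that $|I(u)-I_\Delta|\le\delta$ on each bin, and define

$$
Z=n_1^{-1}\sum_i\sum_j\Psi_j(X^i,Y^i)\,\delta_{U_j^i}.
$$

For large $n$, the pieces of the coordinates of $Z$ belong to $\mathcal V$.

*Linearization of the mean.* The measure $EZ$ has density $G(u)=\Gamma_n\{u,\eta^n(u)\}$, where

$$
\Gamma_n(u,\vartheta)=\sum_j\iint\Psi_j(x,y)f(x,y;\theta)\,\mu(dy)\,dx_{-j}.
$$

In the $j$th term, $u_j=u$, the other coordinates of $x$ are integrated out, and $\theta$ is $\theta_{\eta^n}(x)$ with its block $\theta_j$ replaced by $\vartheta$.

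Differentiating this term in $(u,\vartheta)$ does not affect the arguments $\eta^n(u_k)$ with $k\ne j$. By Assumption 3 and the uniform convergence of $\eta^n$, the functions $\Gamma_n$ therefore converge to a limit $\Gamma$, with all derivatives up to order $s$, uniformly near the graph of $\eta^0$. The matrix

$$
H(u)=\partial_\vartheta\Gamma\{u,\eta^0(u)\}=\sum_jp_j(u)E_{\eta^0}(\Psi_jS_j^{\rm T}\mid U_j=u)
$$

satisfies $|H(u)-I_\Delta|\le C\delta$ on $\Delta$, by (A8).

Put $\zeta=\eta^n-\eta^0$. It is bounded in $H^s$ and tends to zero uniformly, so it tends to zero in $C^{s-1}$ by compact embedding. By the chain rule, $G^{(s)}$ equals $\partial_\vartheta\Gamma_n\,(\eta^n)^{(s)}$ plus a polynomial in the derivatives of $\eta^n$ of order less than $s$, whose coefficients are derivatives of $\Gamma_n$. This polynomial converges uniformly. Hence, for a fixed $g_0\in L^2$,

$$
G^{(s)}=H\zeta^{(s)}+g_0+o(1)\quad\text{in }L^2. \tag{A9}
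$$

*The comparison function.* Put $c_k=c(I_\Delta,w_k)$ and define

$$
\bar m_k=\begin{cases}(\tilde m_1)_k,&w_k\le\alpha,\\ m^\circ_k+c_k^{\rm T}(Z_k-G_k^\circ),&w_k>\alpha.\end{cases}
$$

Since $w_k$ is constant on bands, $\bar m\in\mathcal V$ for large $n$. By (A2), the indices with $w_k\le\alpha$ contribute at most $\{C\alpha+o(1)\}/(nh)$ to its risk.

*Bias.* For $w_k>\alpha$, (A3) and (A9) give

$$
\begin{aligned}(\mathrm i\omega_k)^s(E\bar m_k-m_k)={}&(I_\Delta c_k-e)^{\rm T}(\zeta^{(s)})_k+c_k^{\rm T}\{(H-I_\Delta)\zeta^{(s)}\}_k\\&+c_k^{\rm T}\{g_0+o(1)\}_k-\{(\eta_1^0)^{(s)}\}_k.\end{aligned}
$$

Here $|I_\Delta c_k-e|\le(h|\omega_k|)^s$ by (A6), and $|\omega_k|^{-s}\le(h/\alpha)^s$. The coefficients of a fixed square integrable function with $|\omega_k|>\alpha/h$ have a sum of squares that tends to zero. By the triangle and Bessel inequalities,

$$
\sum_{w_k>\alpha}|E\bar m_k-m_k|^2\le h^{2s}\{L+C\alpha^{-s}\delta+o(1)\}^2.
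$$

*Variance.* For the same indices,

$$
n_1{\rm var}(\bar m_k)\le E\Big|\sum_jc_k^{\rm T}\Psi_j\,\bar\phi_k(U_j)\Big|^2.
$$

The terms involving one visit sum to $B\int_\Delta c_k^{\rm T}\Omega_n(u)c_k\,du$, where $\Omega_n(u)=\sum_jp_j(u)E(\Psi_j\Psi_j^{\rm T}\mid U_j=u)$ is computed under $P_{\eta^n}$. This matrix converges uniformly to a limit within $C\delta$ of $I_\Delta$, by (A8).

The terms involving two visits have the form in (A5), because the $\Psi_j$ and the covariate density are bounded. Only $O(1/h)$ of the $c_k$ are nonzero. By (A4)–(A6),

$$
nh\sum_{w_k>\alpha}{\rm var}(\bar m_k)\le\frac1{\pi B}\sum_\Delta\int_0^1\gamma(I_\Delta,w)\,dw+C\delta+o(1).
$$

Add the three contributions and let $n\to\infty$, $B\to\infty$, $\delta\to0$ and $\alpha\to0$, in that order. The result follows from (3) and (A7).

Apart from Assumption 1, the $n$th law entered only through $\Gamma_n$ and $\Omega_n$. These are built from finitely many of the moments in Assumption 3, so the proof also covers $f_n$. $\square$

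### A.5. Proof of Theorem 3(a)

We use the van Trees inequality in the following form (Gill & Levit, 1995; Gassiat & Stoltz, 2024). Let an experiment be continuously differentiable in quadratic mean in a real parameter $z$, with information $\mathcal J(z)$. Let $z$ have a smooth compactly supported prior density with finite information $\mathcal J_0$. Then every estimator of an affine function of $z$ with slope $\beta$ has Bayes risk at least $\beta^2/\{E\mathcal J(z)+\mathcal J_0\}$.

*The prior.* Put

$$
W=\pi^{-1}\int_0^1\!\!\int_0^1\frac{w^{2s}}{\lambda\{I(u),w\}}\,dw\,du,\qquad h^{2s+1}=\frac{W}{nL^2}.
$$

By (A6), $0<W<\infty$. Take $B$ so large that $|I(u)-I_\Delta|\le\delta$ on each bin.

Let $\varphi_k$ run through the normalized sines and cosines on the bins whose frequencies satisfy $\alpha<h\omega_k<1$. Write $c_k,\lambda_k,\gamma_k$ for the quantities in (A6) at $(I_\Delta,h\omega_k)$. Let $\chi$ be smooth, with values in $[0,1]$, zero near the ends of each bin, and equal to one on a fraction at least $1-\delta$ of each bin.

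Smooth truncation of a normal density gives a smooth compactly supported density with mean zero, variance one and information at most $1+\delta$. Let the $z_k$ be independent, with this density rescaled to have variance $(n\lambda_k|c_k|^2)^{-1}$. Put

$$
\eta=\eta^0+\chi g,\qquad g=\sum_kz_kc_k\varphi_k .
$$

Since $1/\lambda_k\le C\alpha^{-s}$ by (A6), we have $\|g\|_\infty=O(n^{-1/2}h^{-1})=O(n^{-1/6})$. All frequencies of $g$ exceed $\alpha/h$, so Leibniz's rule on each bin gives

$$
\|(\chi g)^{(s)}\|^2\le\{1+O(h)\}\sum_k\omega_k^{2s}z_k^2|c_k|^2.
$$

The last sum has $O(1/h)$ independent terms, each of size $O(h)$. Its mean tends to

$$
\frac{L^2}{W}\,\frac1{\pi B}\sum_\Delta\int_\alpha^1\frac{w^{2s}}{\lambda(I_\Delta,w)}\,dw,
$$

which is less than $L^2$ for large $B$. By Hoeffding's inequality, ${\rm pr}(\eta\notin\mathcal N_n)$ is exponentially small in $1/h$.

An estimator may be projected onto the $L^2$ ball of radius one about $\eta^0_1$ without increasing its loss, which is then at most four. It therefore suffices to bound the Bayes risk.

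*The information.* The score of one subject for $z_k$ is

$$
\sum_{j=1}^J(\chi\varphi_k)(U_j)\,c_k^{\rm T}S_j+S_0^{\rm T}\int A(X,t)c_k(\chi\varphi_k)(t)\,dt.
$$

Its second moment is $\int\chi^2\varphi_k^2\,c_k^{\rm T}I_\eta c_k+\tau_k$, where $\tau_k$ collects the terms involving two visits or $S_0$.

By Assumption 2, $\tau_k$ is a double integral as in (A5), with a kernel that does not depend on $k$ and is bounded uniformly over the support of the prior. Thus $\sum_k|\tau_k|=O(h^{-1/2})$. For large $n$, the first term is at most $(1+C\delta)\gamma_k$.

*The Bayes risk.* Given the other coefficients, $\langle\eta_1,\varphi_k\rangle$ is affine in $z_k$, with slope $e^{\rm T}c_k\int\chi\varphi_k^2\ge(1-2\delta)e^{\rm T}c_k$. Apply the van Trees inequality conditionally, and then Jensen's inequality. By (A6),

$$
nE\langle\bar m-\eta_1,\varphi_k\rangle^2\ge\frac{(1-C\delta)(e^{\rm T}c_k)^2}{\gamma_k+\lambda_k|c_k|^2+E|\tau_k|}\ge(1-C\delta)(e^{\rm T}c_k-E|\tau_k|).
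$$

Summing over $k$ and using Bessel's inequality,

$$
\liminf_{n\to\infty} nh\,E\|\bar m-\eta_1\|^2\ge\frac{1-C\delta}{\pi B}\sum_\Delta\int_\alpha^1e^{\rm T}c(I_\Delta,w)\,dw.
$$

By (A6), the right side tends to $V+W$ as $B\to\infty$, $\delta\to0$ and $\alpha\to0$. Finally, $(V+W)/(nh)=V/(nh)+L^2h^{2s}\ge R_n(v)$ by (A7). $\square$

### A.6. Proof of Theorem 2

For the lower bound, apply Theorem 3(a) with $q=1$, $\eta^0=0$, $m_2=\dots=m_D=0$, and independent $N(0,\sigma_{jj})$ errors that are independent of $X$. Then $I=1/v_{\rm ind}$, and the laws indexed by $\mathcal N_n$ lie in $\mathcal M$ for large $n$.

For the upper bound, put $I=1/v_{\rm ind}$ and let $h$ attain the minimum in (A7). Take $B$ so large that $|p_j-p_{j\Delta}|\le\delta$ on each bin. Define $\bar m\in\mathcal V$ by

$$
\bar m_k=m_k^\circ+(1-w_k^s)_+\Big\{\sum_j\frac{p_{j\Delta}}{\sigma_{jj}I_\Delta}(\tilde m_j)_k-m_k^\circ\Big\}.
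$$

We first simplify (A1) for $g=\bar\phi_k$ with $w_k<1$. Let $T_d$ be the integral operator whose kernel is the density of $(U_j,X_{dj})$. For $z\in\mathcal G$ with components $z_1,\dots,z_D$, the definition of $g^*$ gives

$$
E\big[\{g^*(X_j)-g(U_j)/p_{j\Delta}\}z(X_j)\big]=\int gz_1(1-p_j/p_{j\Delta})-p_{j\Delta}^{-1}\sum_{d\ge2}\int z_d\,T_dg .
$$

Moreover, the squared distance from $g$ to $\mathcal G$ is $O\{(hM)^{-2}+M^{-1}\}=o(1)$. Hence

$$
E|g^*(X_j)-g(U_j)/p_{j\Delta}|^2\le C\delta^2+C\sum_{d\ge2}\|T_dg\|^2+o(1).
$$

The $T_d$ are Hilbert–Schmidt, so $\sum_k\|T_d\bar\phi_k\|^2\le C$. By (A1) and (A3),

$$
\bar m_k-m_k=\frac{(1-w_k^s)_+}{n_1I_\Delta}\sum_i\sum_j\frac{\bar\phi_k(U^i_j)\epsilon^i_j}{\sigma_{jj}}-\min(w_k^s,1)(\mathrm i\omega_k)^{-s}(m^{(s)})_k+\nu_k,
$$

where $\sum_kE|\nu_k|^2\le\{C\delta^2+o(1)\}/(nh)$ and the middle term is zero for $k=0$.

The middle terms are deterministic, and their squared moduli sum to at most $L^2h^{2s}$. The first term has mean zero. In its variance, the terms involving one visit contribute at most $(1+C\delta)(1-w_k^s)_+^2/(n_1I_\Delta)$. The terms involving two visits are covered by (A5), because $E(\epsilon_j\epsilon_{j'}\mid X)$ is bounded.

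All these bounds are uniform over $\mathcal M$. Apply (A4), Minkowski's inequality, (3) and (A7), and let $B\to\infty$ and $\delta\to0$. $\square$

### A.7. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Put $d=\|\Pi m-\hat m\|$. Then $\hat T=d^2+dT_1+T_2$, where $T_1$ is the inner product of $\Pi(\check m_2+\check m_3-2m)$ with a unit vector that is independent of $(\check m_2,\check m_3)$, and

$$
T_2=\langle\Pi(\check m_2-m),\check m_3-m\rangle.
$$

By (A2), $ET_1^2\le C\ell/n$. Applying (A2) twice gives $ET_2^2\le C(\ell/n)^2{\rm rank}(\Pi)\le C\ell^2\rho_n^4$.

Now $|\hat T_+^{1/2}-d|\le|T_1|+|T_2|^{1/2}$ and $\|\Pi m-m\|\le C\rho_n$. Therefore

$$
E\big(\hat T_+^{1/2}-\|\hat m-m\|\big)^2\le C\ell\rho_n^2.
$$

The two assertions follow from the Markov and Minkowski inequalities. If $s<2s_0$, then $\ell\rho_n=o(n^{-s/(2s+1)})$. $\square$

*Proof of Theorem 5.* Model (7) has the form (4). The block $\theta_0$ consists of the centring terms, and $A$ is built from the conditional densities of $U_j$ given $X_k$. Assumptions 1–3 hold, with a common $C_0$. Since $c^{\rm T}S_j=c^{(j){\rm T}}\Sigma^{-1}\xi$, the information is (8) for all $\eta^0$ and $b$. For $\kappa=0$ it is $1/v_{\rm gls}$. The lower bound is Theorem 3(a) with $\eta^0=0$ and any fixed $b$.

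For the upper bound, take any sequence $(\eta^n,b^n)$ in the class. Every subsequence has a further subsequence along which $b^n$ converges in $C^s$, and $\eta^n$ converges to some $\eta^0$ uniformly and weakly in $H^s$. Weak convergence gives

$$
\limsup\|(\eta^n-\eta^0)^{(s)}\|^2\le L^2-\|(\eta^0)^{(s)}\|^2\le L^2.
$$

Each moment in Assumption 3 is the covariate density times a smooth function of the conditional mean of $Y$, so it converges with its derivatives. Theorem 3(b) therefore applies.

It remains to study $v_\kappa$. Let $I_*$ be (8) with $\kappa=1$, and let $a_-$ denote the coordinates of $a$ other than the first. Rescaling $a_-$ in (5) gives

$$
\gamma(I_\kappa,w)=\min\{a^{\rm T}I_*^{-1}a:(1-a_1)^2+\kappa^2|a_-|^2\le w^{2s}\}.
$$

This is nondecreasing in $\kappa$. For $0<w<1$, it tends to $(1-w^s)^2/(I_*)_{11}$ as $\kappa\to0$ and to $(1-w^s)^2(I_*^{-1})_{11}$ as $\kappa\to\infty$. From (8),

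$$
(I_*)_{11}=\sum_j\sigma^{jj}p_j,\qquad \frac1{(I_*^{-1})_{11}}=\min_{c_1=1}c^{\rm T}I_*c=\sum_j\frac{p_j}{\sigma_{jj}},
$$

so dominated convergence gives the two limits. The off-diagonal entries in the first row of $I_\kappa$ are $\kappa\sigma^{jk}p_j$. Thus $e$ is an eigenvector only if $\Sigma$ is diagonal, and the strict inequalities follow from Remark 1. $\square$

## REFERENCES

ARMSTRONG, T. B., KLINE, P. & SUN, L. (2025). Adapting to misspecification. *Econometrica* **93**, 1981–2005.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–71.

BICKEL, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12**, 864–79.

BONY, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. Éc. Norm. Supér.* **14**, 209–46.

CARROLL, R. J., MAITY, A., MAMMEN, E. & YU, K. (2009). Nonparametric additive regression for repeatedly measured data. *Biometrika* **96**, 383–98.

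CHENG, G., ZHOU, L. & HUANG, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20**, 141–63.

EFROMOVICH, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* **24**, 1126–44.

EFROMOVICH, S. & PINSKER, M. S. (1984). A learning algorithm for nonparametric filtering. *Automat. Remote Control* **45**, 1434–40.

EUBANK, R. L. & SPECKMAN, P. (1990). Curve fitting by polynomial-trigonometric regression. *Biometrika* **77**, 1–9.

GASSIAT, E. & STOLTZ, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam. *Statist. Sci.* **39**, 644–53.

GILL, R. D. & LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

GOLUBEV, G. K. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Prob. Appl.* **36**, 152–7.

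GOLUBEV, G. K. & NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18**, 758–78.

HOROWITZ, J., KLEMELÄ, J. & MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271–98.

JIRAK, M., MEISTER, A. & ROHDE, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

LAI, T. L. & SMALL, D. (2007). Marginal regression analysis of longitudinal data with time-dependent covariates: a generalized method-of-moments approach. *J. R. Statist. Soc.* B **69**, 79–99.

LIN, X. & CARROLL, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Am. Statist. Assoc.* **95**, 520–34.

LINTON, O. & XIAO, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Economet. Theory* **23**, 371–413.

MA, S. (2012). Two-step spline estimating equations for generalized additive partially linear models with large cluster sizes. *Ann. Statist.* **40**, 2943–72.

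MATSUDA, T. (2024). Adapting to general quadratic loss via singular value shrinkage. *IEEE Trans. Info. Theory* **70**, 3640–57.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, pp. 85–277. Berlin: Springer.

PEPE, M. S. & ANDERSON, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Commun. Statist.* B **23**, 939–51.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Prob. Info. Transm.* **16**, 120–33.

ROBINS, J. & VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–53.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

WANG, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.

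YOUNG, E. H., SHAH, R. D. & SAMWORTH, R. J. (2026). Outrigger local polynomial regression. Preprint.
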